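# An optimal flipped Bernoulli factory for multiple proposals

Claude

*Autonomous unpublished manuscript*

## Abstract

The flipped two-coin algorithm makes Barker's choice between two points when the target density has only a lower bound, so that each weight is inversely proportional to an unknown coin probability. We ask how to choose among $k$ such points. The obvious extension is biased, and the obvious exact alternative has a cost exponential in $k$. We present a *flipped $k$-coin algorithm* in which each candidate is eliminated at its first head, and the coins are scheduled by the leverage scores of $k$ Gaussian vectors in the plane. The survivor has exactly the required distribution. For every $k$, every vector of coin probabilities and every coin, no exact algorithm makes fewer flips on average. For $k\ge3$, no finite-state algorithm attains this cost. The number of flips is independent of the output, so a portkey can be added. The resulting multiple-proposal chain is reversible, and is optimal in Peskun's ordering among all factories fitted with the same portkey.

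## 1 Introduction

An accept-reject Markov chain Monte Carlo (MCMC) algorithm has to make a random decision with the right probability at each step, but it need not know that probability. This makes Bernoulli factories (Keane and O'Brien, 1994) useful for posteriors that cannot be evaluated. For a target density $\pi$ and a proposal density $q$, the rule of Barker (1965) moves from $x$ to $y$ with probability
$$
\alpha_{\rm B}(x,y)=\frac{\pi(y)q(y,x)}{\pi(x)q(x,y)+\pi(y)q(y,x)} .
$$
The two-coin algorithm of Gonçalves et al. (2017) makes this decision when each of the two weights has the form $cp$, where $c$ is a known upper bound and a $p$-coin can be flipped. Vats et al. (2022) added two ideas. Their *portkey* abandons the decision with probability $1-\beta$ before each flip, which bounds the mean cost and preserves reversibility. Their *flipped* algorithm handles weights of the form $1/(cp)$. Such weights arise on constrained spaces, where $p$ is an unknown normalising constant.

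Later work has treated other acceptance functions (Agrawal et al., 2023) and likelihoods with many factors (Stumpf-Fétizon and Gonçalves, 2025), again for a decision between two points. Many Monte Carlo methods, however, choose among $k$ points. Examples are Gibbs updates of discrete variables, resampling, and Barker's method with multiple proposals (Tjelmeland, 2004; Calderhead, 2014). For weights $c_jp_j$, this choice is made by the Bernoulli race of Dughmi et al. (2017) and Schmon et al. (2019): flip coin $j$ with probability proportional to $c_j$, repeat, and select the first coin to show a head. The flipped counterpart is to select $i$ with probability
$$
\alpha_i(p)=\frac{1/(c_ip_i)}{\sum_{j=1}^k 1/(c_jp_j)} . \tag{1}
$$

To our knowledge this problem has not been studied, although general methods apply to it. Clearing denominators gives a Bernoulli race between products of $k-1$ coins, with a cost that can be exponential in $k$. Morina et al. (2022) simulate general rational functions by coupling from the past. Fotakis et al. (2022) turn pairwise decisions into an exact draw, with a bound on the number of decisions that is at least quadratic in $k$ and assumes comparable weights. Paes Leme and Niazadeh (2026) obtain polynomial costs for the related problem of sampling with prescribed marginals. None of these identifies the least possible cost of (1).

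We determine that cost exactly. Every factory for (1) flips coin $j$ at least
$$
\frac{1-\alpha_j(p)}{p_j}
$$
times on average, and a single algorithm attains this bound for all $j$ and all $p$. The lower bound is elementary, and the work lies in attaining it. An optimal algorithm must see exactly one head from each losing coin and none from the winner. Its only freedom is the order of the flips, which must be chosen without knowing $p$.

Section 3 gives such an order. Section 4 proves optimality and shows that, for $k\ge3$, no algorithm with finitely many states is optimal. Section 5 adds the portkey. Section 6 gives examples, and characterises the functions of $p_j$ that can replace $p_j$ in (1) without losing this elimination structure.

## 2 Multiple proposals and the flipped two-coin algorithm

Fix $k\ge2$ and let $x_1$ be the current state. Draw $(x_2,\dots,x_k)$ from a density $q(x_1;\cdot)$ that is symmetric in its $k-1$ arguments. Write $x_{-j}$ for the points other than $x_j$, and set $\omega_j=\pi(x_j)q(x_j;x_{-j})$. Barker's method with multiple proposals moves to $x_i$ with probability $\omega_i/\sum_j\omega_j$. Following Vats et al. (2022), but dropping their tildes, suppose that
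$$
\omega_j^{-1}=c_jp_j,\qquad c_j>0,\quad 0<p_j<1 .
$$
Here $c_j=c(x_j;x_{-j})$ and $p_j=p(x_j;x_{-j})$ are symmetric in $x_{-j}$. The $c_j$ are known up to a common factor, and independent $p_j$-coins can be flipped. The selection probabilities are then (1), or equivalently
$$
\alpha_i(p)=\frac{\prod_{j\ne i}c_jp_j}{D(p)},\qquad D(p)=\sum_{i=1}^k\prod_{j\ne i}c_jp_j .
$$

Consider any algorithm that repeatedly either flips a coin of its choice or stops with an output $W\in\{1,\dots,k\}$. It may use $c$, the past flips and auxiliary randomness, but not $p$. We call it a *factory* if $\Pr_p(W=i)=\alpha_i(p)$ for all $i$ and all $p\in(0,1)^k$.

Let $N_j$ and $H_j$ be the numbers of flips and heads of coin $j$, and let $N=\sum_jN_j$. Summing over finite transcripts gives
$$
\Pr\nolimits_p\big(W=i,\ H_j=h_j\text{ and }N_j=h_j+t_j\text{ for all }j\big)=w_i(h,t)\prod_{j=1}^kp_j^{h_j}(1-p_j)^{t_j}, \tag{2}
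$$
where $w_i(h,t)\ge0$ does not depend on $p$. A factory is *eliminating* if $H_j=\mathbb 1\{W\ne j\}$ almost surely for every $j$.

For $k=2$, the flipped two-coin algorithm of Vats et al. (2022) is an eliminating factory.

> **Algorithm 1** Flipped two-coin algorithm
>
> 1. Draw $J\in\{1,2\}$ with probabilities proportional to $c_1,c_2$.
> 2. Draw $C\sim{\rm Bern}(p_J)$.
> 3. If $C=0$, go to Step 1.
> 4. If $C=1$, eliminate $J$ and output the other candidate.

It is tempting to run Algorithm 1 with $k$ candidates, drawing $J$ from the survivors until one is left. This is biased. For $c=(1,1,1)$ and $p=(1/4,1/2,1/2)$, candidate 1 survives with probability $\frac45\cdot\frac23=\frac8{15}$, whereas $\alpha_1(p)=\frac12$.

## 3 Flipped $k$-coin algorithm

We schedule the coins by means of a race. Let $v_1,\dots,v_k$ be independent standard normal vectors in $\mathbb R^2$. For a set $A$ of at least two candidates, the *leverage* of $j\in A$ is
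$$
\ell_j(A)=v_j^T\Big(\sum_{i\in A}v_iv_i^T\Big)^{-1}v_j>0 .
$$
Candidate $j$ has a threshold $b_j>0$ and a position $a_j(s)$ at time $s$, with $a_j(0)=0$. While the set of survivors is $A$, each $j\in A$ advances at speed $\ell_j(A)$. A candidate that reaches its threshold stops there and is eliminated. The winner $W$ is the last survivor.

**Theorem 1.** *Let $b_1,\dots,b_k$ have Lebesgue densities on $(0,\infty)$, and let $\xi_1,\dots,\xi_k$ be uniform on the unit circle. Suppose that all the $b_j$, $\xi_j$ and $v_j$ are independent. Then*
$$
\Pr(W=i)=\Pr\Big(b_i>\Big|\sum_{j\ne i}b_j\xi_j\Big|\Big),\qquad i=1,\dots,k. \tag{3}
$$

The right-hand sides of (3) are known to sum to one. This is a property of planar random walks that goes back to Kluyver (1906); see Kenyon and Winkler (2009) and Bernardi (2013). What is new is that they are the winning probabilities of a race, in which the winner's threshold is never observed.

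The proof uses the correspondence between orthonormal frames and closed polygons of Hausmann and Knutson (1997), developed probabilistically by Cantarella et al. (2014). Dereziński and Warmuth (2018) also delete rows according to recomputed leverages, for a different sampling problem with known weights.

*Proof.* Let $f_j$ and $G_j$ be the density and survival function of $b_j$. Let $m$ be Lebesgue measure on $\mathbb R^2$, scaled so that the unit disc has mass one. Under $m$, the squared length $|z|^2$ has Lebesgue measure on $(0,\infty)$ and the direction is uniform. Let $\sigma_n$ be the uniform distribution on $n\times2$ matrices with orthonormal columns. It is the only distribution on these matrices that is invariant under left multiplication by orthogonal matrices. We may assume that any two of the $v_j$ are linearly independent.

*Step 1: histories.* A history of length $r\le k-1$ consists of distinct labels $j_1,\dots,j_r$ and times $0=s_0<s_1<\dots<s_r$. It records that $j_l$ is eliminated at time $s_l$. Put $A_l=\{1,\dots,k\}\setminus\{j_1,\dots,j_{l-1}\}$. The history and $v$ determine the positions, and
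$$
a_{j_l}(s_l)=\sum_{l'\le l}(s_{l'}-s_{l'-1})\,\ell_{j_l}(A_{l'}) .
$$
For fixed labels and $v$, this is a triangular linear map of $(s_1,\dots,s_r)$, with determinant $\prod_l\ell_{j_l}(A_l)$. Define a $\sigma$-finite measure on pairs consisting of $v$ and a history of length $r$ by
$$
M_r=\Pr(dv)\prod_{l=1}^r\ell_{j_l}(A_l)\,ds_l ,
$$
with counting measure on the labels.

Given $v$, a simultaneous elimination requires one of finitely many non-trivial linear relations among the thresholds, so it has probability zero. The positions of survivors increase strictly. The race therefore follows a given history of length $k-1$ that omits $i$ exactly when $b_{j_l}=a_{j_l}(s_l)$ for all $l$ and $b_i>a_i(s_{k-1})$. Changing variables,
$$
\Pr(W=i)=\int_{\{\text{histories omitting }i\}}G_i(a_i)\prod_{j\ne i}f_j(a_j)\,dM_{k-1}, \tag{4}
$$
where the positions are taken at time $s_{k-1}$.

*Step 2: lifting the positions to the plane.* Given $v$ and a history, we define vectors $z_j(s)\in\mathbb R^2$. For the current set $A$ of survivors, let $Z_A$ and $V_A$ be the matrices with rows $z_j^T$ and $v_j^T$, $j\in A$. We maintain the polar decomposition
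$$
Z_A=UY^{1/2},\qquad U^TU=I,\qquad Y=Z_A^TZ_A .
$$
At time zero, take $Y=0$ and $U=V(V^TV)^{-1/2}$, where $V$ has all $k$ rows. Between eliminations, keep $U$ fixed and let $dY/ds=I$. When $j$ is eliminated, freeze $z_j$ and delete its row from $Z_A$. If at least two rows remain, take the polar decomposition afresh.

For $s>0$ and $|A|\ge2$, these operations keep $Z_A$ equal to $V_A$ times an invertible $2\times2$ matrix. Thus $Z_A$ has rank two and $UU^T=V_A(V_A^TV_A)^{-1}V_A^T$. The row $u_j^T$ of $U$ therefore satisfies $|u_j|^2=\ell_j(A)$, and $|z_j|^2=u_j^TYu_j$ grows at rate $\ell_j(A)$. It follows that, throughout the race,
$$
|z_j(s)|^2=a_j(s),\qquad \sum_{j=1}^kz_j(s)z_j(s)^T=sI . \tag{5}
$$
In particular, if $S$ is the set of eliminated candidates and $F_S=\sum_{j\in S}z_jz_j^T$, then $Y=sI-F_S$.

*Step 3: all eliminations but the last.* Let $S$ have $r$ elements, with $n=k-r\ge2$, and let $s>0$. Restrict $M_r$ to histories with label set $S$ and $s_r<s$. Let $\mu_{S,s}$ be the image of this measure under $(z_S,U)$, where $z_S=(z_j)_{j\in S}$ and $U$ is the polar factor just after $s_r$. We claim that
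$$
\mu_{S,s}=\Phi_n(s,F_S)\,m(dz_S)\,\sigma_n(dU),\qquad 
\Phi_n(s,F)=\frac{\det(sI-F)^{(n-1)/2}}{s^{\,n-1}}\,\mathbb 1\{sI-F\succ0\}. \tag{6}
$$
Here $m(dz_S)$ is the product measure and $\succ0$ means positive definite.

We use induction on $r$. For $r=0$, (6) says that $V(V^TV)^{-1/2}$ has law $\sigma_k$, which follows from the orthogonal invariance of $V$.

Now let $r\ge1$, and consider the histories whose last elimination is that of $j\in S$, at time $s$. Let $U'$ be the polar factor just before time $s$, let $u^T$ be its row labelled $j$, and put $Y'=sI-F_{S\setminus j}$. By the definition of $M_r$ and the induction hypothesis, $(s,z_{S\setminus j},U')$ has measure
$$
|u|^2\,s^{-n}(\det Y')^{n/2}\,\mathbb 1\{Y'\succ0\}\;ds\;m(dz_{S\setminus j})\,\sigma_{n+1}(dU') . \tag{7}
$$

Under $\sigma_{n+1}$, the vector $u$ is distributed as the first two coordinates of a uniform unit vector in $\mathbb R^{n+1}$. Its density with respect to $m$ is
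$$
\tfrac{n-1}{2}\,(1-|u|^2)^{(n-3)/2},\qquad |u|<1 .
$$
Given $u$, the law of the other $n$ rows of $U'$ is invariant under left multiplication by orthogonal matrices. This invariance is preserved by multiplying on the right by $Y'^{1/2}$ and taking the polar factor. The new factor $U$ therefore has law $\sigma_n$, whatever the values of $s$, $z_{S\setminus j}$ and $u$.

The frozen vector is $z_j=Y'^{1/2}u$, so $m(du)=(\det Y')^{-1/2}m(dz_j)$. Since $Y=sI-F_S=Y'^{1/2}(I-uu^T)Y'^{1/2}$, we have
$$
\det Y=(1-|u|^2)\det Y',\qquad z_j^TY^{-1}z_j=\frac{|u|^2}{1-|u|^2}.
$$
Also, $Y\succ0$ exactly when $Y'\succ0$ and $|u|<1$. Substituting in (7), the density of $(s,z_S,U)$ with respect to $ds\,m(dz_S)\,\sigma_n(dU)$ is
$$
\tfrac{n-1}{2}\,s^{-n}(\det Y)^{(n-1)/2}\,z_j^TY^{-1}z_j\;\mathbb 1\{Y\succ0\}.
$$

Summing over $j\in S$ replaces $z_j^TY^{-1}z_j$ by ${\rm tr}(Y^{-1}F_S)$. The result is $\partial\Phi_n(s,F_S)/\partial s$, because on $\{Y\succ0\}$
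$$
\frac{\partial}{\partial s}\log\Phi_n=\frac{n-1}{2}\Big({\rm tr}\,Y^{-1}-\frac2s\Big)=\frac{n-1}{2s}\,{\rm tr}(Y^{-1}F_S).
$$
For $F_S\neq0$, the function $\Phi_n$ tends to zero as $s$ decreases to the largest eigenvalue of $F_S$. Integrating over the time of the last elimination proves (6).

*Step 4: the last elimination.* Let $S=\{1,\dots,k\}\setminus\{i\}$. We claim that the image under $z_S$ of $M_{k-1}$, restricted to histories omitting $i$, is exactly $m(dz_S)$.

Suppose that $j$ is eliminated last, at time $s$, and put $Y'=sI-F_{S\setminus j}$. The polar factor $U'$ is now a uniform $2\times2$ orthogonal matrix, so both speeds equal one. Use an orthonormal eigenbasis of $F_{S\setminus j}$. In this basis $Y'={\rm diag}(y_1,y_2)$, with $dy_1/ds=dy_2/ds=1$, and
$$
z_j=(\sqrt{y_1}\cos\psi,\ \sqrt{y_2}\sin\psi),\qquad z_i=\pm(-\sqrt{y_1}\sin\psi,\ \sqrt{y_2}\cos\psi).
$$
By (6) with $n=2$, the variables $(s,z_{S\setminus j},\psi)$ have measure
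$$
s^{-1}(\det Y')^{1/2}\,\mathbb 1\{Y'\succ0\}\;ds\;m(dz_{S\setminus j})\,\sigma(d\psi),
$$
where $\sigma$ is the uniform distribution on angles.

As $s$ increases, $z_j$ ranges over confocal ellipses. These cover almost every point $z$ of the plane exactly once, since $z^TY'^{-1}z$ decreases strictly from $\infty$ to $0$ whenever $z$ is off the axes. The Jacobian of $(s,\psi)\mapsto z_j$ is
$$
\frac{y_2\cos^2\psi+y_1\sin^2\psi}{2\sqrt{y_1y_2}}=\frac{|z_i|^2}{2(\det Y')^{1/2}} .
$$
With our normalisations, this gives $m(dz_j)=|z_i|^2(\det Y')^{-1/2}\,ds\,\sigma(d\psi)$. Let $z_i^\perp$ be $z_i$ rotated through a right angle. Since $Y'=z_iz_i^T+z_jz_j^T$, the histories ending with $j$ contribute the density
$$
\frac{\det Y'}{s|z_i|^2}=\frac{(z_j^Tz_i^\perp)^2}{s|z_i|^2}
$$
with respect to $m(dz_S)$.

By (5), $sI-F_S=z_iz_i^T$. So $s$ is the largest eigenvalue of $F_S$, and both $s$ and $\pm z_i$ are functions of $z_S$ that do not depend on $j$. Again by (5), $\sum_{j\ne i}(z_j^Tz_i^\perp)^2=s|z_i|^2$. The contributions therefore sum to one, which proves the claim.

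*Step 5: closing the polygon.* Regard each $z_j$ as a complex number. The second identity in (5) implies that $\sum_jz_j^2=0$, and so $a_i=|\sum_{j\ne i}z_j^2|$. By Step 4, (4) becomes
$$
\Pr(W=i)=\int G_i\Big(\Big|\sum_{j\ne i}z_j^2\Big|\Big)\prod_{j\ne i}f_j(|z_j|^2)\,m(dz_j).
$$
Under the probability measure $f_j(|z|^2)\,m(dz)$, the number $z^2$ has the law of $b_j\xi_j$. This gives (3). ∎

To drive the race with coins, give candidate $j$ a Poisson process of rate $c_j$, and flip coin $j$ whenever $a_j^2$ reaches one of its points. The first head eliminates $j$. Algorithm 2 implements this, with ${\rm Exp}(c)$ denoting the exponential distribution of rate $c$.

> **Algorithm 2** Flipped $k$-coin algorithm
>
> 1. Set $A=\{1,\dots,k\}$. For each $j$, set $a_j=0$ and draw $v_j\sim N_2(0,I)$ and $\tau_j\sim{\rm Exp}(c_j)$.
> 2. Compute $\ell_j=\ell_j(A)$ for $j\in A$.
> 3. Let $J$ minimise $(\sqrt{\tau_j}-a_j)/\ell_j$ over $j\in A$, and let $\Delta$ be the minimum.
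> 4. Set $a_j\leftarrow a_j+\Delta\ell_j$ for $j\in A$.
> 5. Draw $C\sim{\rm Bern}(p_J)$.
> 6. If $C=0$, add a fresh ${\rm Exp}(c_J)$ variable to $\tau_J$ and go to Step 3.
> 7. If $C=1$, remove $J$ from $A$. If one candidate remains, output it. Otherwise go to Step 2.

**Theorem 2.** *Algorithm 2 is an eliminating factory. In particular, it outputs $i$ with probability $\alpha_i(p)$.*

*Proof.* No coin is flipped after its first head, so the algorithm stops almost surely. Each loser shows one head and the winner shows none.

Mark all points of the Poisson processes with their coin outcomes in advance. By thinning, the first point $T_j$ of process $j$ that is marked with a head is exponential with mean $\omega_j=1/(c_jp_j)$. Algorithm 2 is then the race with thresholds $b_j=\sqrt{T_j}$.

The vector $\sqrt{T_j}\,\xi_j$ has law $N_2(0,\omega_jI/2)$. Hence $R=|\sum_{j\ne i}\sqrt{T_j}\,\xi_j|^2$ is exponential with mean $\sum_{j\ne i}\omega_j$, and is independent of $T_i$. By Theorem 1,
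$$
\Pr(W=i)=\Pr(T_i>R)=\frac{\omega_i}{\omega_i+\sum_{j\ne i}\omega_j}=\alpha_i(p). \qquad ∎
$$

For $k=2$ both leverages equal one, and Algorithm 2 reduces to Algorithm 1. In general, Step 2 is executed $k-1$ times and inverts only a $2\times2$ matrix. If the times of the next flips are kept in a heap, and positions are updated only at eliminations, the arithmetic cost is $O(k^2+N\log k)$.

## 4 Optimality of the flipped $k$-coin algorithm

For $0<\beta\le1$, put $\kappa=(1-\beta)/\beta$ and $p+\kappa=(p_1+\kappa,\dots,p_k+\kappa)$. Define
$$
\alpha_{i,(\beta)}(p)=\frac{\prod_{j\ne i}c_jp_j}{D(p+\kappa)}=\rho_\beta\,\alpha_i(p),\qquad \rho_\beta=\frac{D(p)}{D(p+\kappa)} . \tag{8}
$$

**Theorem 3.** *For every factory, every $p\in(0,1)^k$, all $i$ and $j$, and every $0<\beta\le1$,*
$$
{\rm E}_p(N_j)\ge\frac{1-\alpha_j(p)}{p_j},\qquad {\rm E}_p\big(\beta^N\mathbb 1\{W=i\}\big)\le\alpha_{i,(\beta)}(p). \tag{9}
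$$
*Algorithm 2 attains equality in both. Conversely, a factory with ${\rm E}_p(N)=\sum_j\{1-\alpha_j(p)\}/p_j$ for some $p$ is eliminating.*

*Proof.* Let $j\ne i$. Each probability in (2) is at most $\alpha_i(p)$, which tends to zero as $p_j\to0$ with the other coordinates fixed. Hence $w_i(h,t)=0$ whenever $h_j=0$. For every $p$, therefore,
$$
H_j\ge\mathbb 1\{W\ne j\}\quad\text{almost surely}. \tag{10}
$$

The decision to flip a coin is independent of the outcome of that flip. Summing over the flips of coin $j$ gives Wald's identity ${\rm E}_p(H_j)=p_j{\rm E}_p(N_j)$. Together with (10), this proves the first inequality.

For the second, put $p_j'=1-\beta(1-p_j)=\beta(p_j+\kappa)\in(0,1)$. By (2) and (10),
$$
\begin{aligned}
{\rm E}_p\big(\beta^N\mathbb 1\{W=i\}\big)&=\sum_{h,t}w_i(h,t)\prod_j(\beta p_j)^{h_j}(1-p_j')^{t_j}\\
&={\rm E}_{p'}\Big[\mathbb 1\{W=i\}\prod_j\Big(\frac{p_j}{p_j+\kappa}\Big)^{H_j}\Big]\\
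&\le\alpha_i(p')\prod_{j\ne i}\frac{p_j}{p_j+\kappa}=\alpha_{i,(\beta)}(p).
\end{aligned}
$$

For an eliminating factory (10) is an equality, and so are both parts of (9). Conversely, if ${\rm E}_p(N)$ attains its bound at some $p$, then (10) is an almost sure equality for every $j$ at that $p$. By (2), the same then holds at every $p$. ∎

The bound holds coin by coin, so Algorithm 2 remains optimal when the coins have different and unknown costs per flip. The case $k=2$ shows that the flipped two-coin algorithm cannot be improved.

Nothing is saved by producing $n$ independent draws together, as in multinomial resampling. An output in which $j$ loses $d$ times has probability $O(p_j^d)$ as $p_j\to0$. The argument for (10) then forces $H_j\ge d$, so that ${\rm E}_p(N_j)\ge n\{1-\alpha_j(p)\}/p_j$.

Algorithm 2 carries real-valued variables from one flip to the next, whereas Algorithm 1 and the Bernoulli race start afresh after each tail. Some such complication is unavoidable. Call a factory *finite-state* if it has the following form. There are finitely many states, each labelled with a coin, and the initial state has a fixed distribution. The factory flips the coin of its current state. It then draws the next state, or the output, from a distribution that depends only on the current state and the outcome. Finite automata for Bernoulli factories were studied by Mossel and Peres (2005).

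**Theorem 4.** *Let $k\ge3$. No finite-state factory has an almost surely bounded number of heads. Consequently, at every $p$, every finite-state factory makes strictly more flips on average than Algorithm 2.*

*Proof.* Suppose that there are at most $B$ heads almost surely. By (2), this property does not depend on $p$.

Let $Q_0$ and $Q_1$ be the substochastic matrices of transitions between states after a tail and after a head. Let $\Lambda(p)$ be the diagonal matrix of the head probabilities of the states, and put $K(p)=I-(I-\Lambda)Q_0$. Let $\eta$ be the initial distribution. Let $o(p)$ be the vector of probabilities of giving output 1 directly after the next flip, which is affine in $p$. Splitting a run at its heads gives
$$
\alpha_1(p)=\sum_{h=0}^{B}\eta\,(K^{-1}\Lambda Q_1)^hK^{-1}o .
$$
Thus $\alpha_1(p)\{\det K(p)\}^{B+1}$ is a polynomial in $p$.

The polynomial $D$ is irreducible. Indeed, it has degree one in $p_1$, its term free of $p_1$ is a multiple of $p_2\cdots p_k$, and none of $p_2,\dots,p_k$ divides the coefficient of $p_1$. Since $D$ does not divide the monomial in the numerator of $\alpha_1$, it divides $\det K$.

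Ordering the states by the communicating classes of $Q_0$ makes $K$ block triangular. So $D$ divides the determinant of one diagonal block. Let $Q$ be the corresponding block of $Q_0$. Setting $p_1=\dots=p_k=y$ shows that $y^{k-1}$ divides $\det\{I-(1-y)Q\}$. Hence 1 is an eigenvalue of $Q$ with algebraic multiplicity at least $k-1\ge2$. But $Q$ is irreducible and substochastic, so this contradicts the Perron–Frobenius theorem.

An eliminating factory sees exactly $k-1$ heads, so the second statement follows from Theorem 3. ∎

## 5 Flipped portkey $k$-coin algorithm

The optimal cost is large when an unpromising candidate has a small $p_j$, because that candidate must still show a head. The portkey of Vats et al. (2022) was designed for this difficulty, and it can be attached to Algorithm 2 without change.

> **Algorithm 3** Flipped portkey $k$-coin update from $x_1$
>
> 1. Draw $(x_2,\dots,x_k)\sim q(x_1;\cdot)$.
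> 2. Run Algorithm 2. Before each flip, draw an independent ${\rm Bern}(\beta)$ variable. If it is 0, stop and stay at $x_1$.
> 3. If Algorithm 2 outputs $i$, move to $x_i$.

For $\beta<1$, Algorithm 3 makes at most $\beta/(1-\beta)$ flips on average. Let $P_{(\beta)}$ be its Markov kernel, so that $P_{\rm B}=P_{(1)}$ is Barker's kernel with multiple proposals. For $g\in L^2(\pi)$, let ${\rm var}(g,P)$ be the asymptotic variance of the ergodic averages of $g$ under $P$.

We use two known facts about $\pi$-reversible kernels $P$ and $P'$. If $P(x,E)\ge P'(x,E)$ whenever $x\notin E$, then ${\rm var}(g,P)\le{\rm var}(g,P')$ (Peskun, 1973; Tierney, 1998). For $0<\varepsilon\le1$, the lazy kernel $\varepsilon P+(1-\varepsilon)I$ has asymptotic variance $\varepsilon^{-1}{\rm var}(g,P)+(\varepsilon^{-1}-1){\rm Var}_\pi(g)$ (Łatuszyński and Roberts, 2013, Corollary 1).

**Theorem 5.** *Let $0<\beta\le1$.*

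*(a) Given the proposals, Algorithm 3 selects candidate $i\ne1$ with probability $\alpha_{i,(\beta)}(p)$. The kernel $P_{(\beta)}$ is $\pi$-reversible.*

*(b) Let $P'$ be the kernel obtained by replacing Algorithm 2 with any other factory in Algorithm 3. Then $P_{(\beta)}(x,E)\ge P'(x,E)$ whenever $x\notin E$. If $P'$ is $\pi$-reversible, then ${\rm var}(g,P_{(\beta)})\le{\rm var}(g,P')$.*

*(c) Suppose that all coin probabilities are at least $\delta>0$, and let $\Gamma=(1+\kappa/\delta)^{k-1}$. Then*
$$
{\rm var}(g,P_{(\beta)})\le\Gamma\,{\rm var}(g,P_{\rm B})+(\Gamma-1){\rm Var}_\pi(g).
$$

*Proof.* With any factory, the probability of completing the run and selecting $i$ is ${\rm E}_p(\beta^N\mathbb 1\{W=i\})$. Theorem 3 therefore gives (b) and the first statement of (a).

By (8) and the symmetry of $q$, the part of $\pi(dx_1)P_{(\beta)}(x_1,dx_2)$ that comes from selecting a proposal has density
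$$
(k-1)\int\rho_\beta\,\frac{\omega_1\omega_2}{\omega_1+\dots+\omega_k}\,dx_3\cdots dx_k .
$$
The factor $\rho_\beta$ is unchanged by permuting the candidates. This density is therefore symmetric in $(x_1,x_2)$, which proves reversibility.

For (c), we have $p_j+\kappa\le(1+\kappa/\delta)p_j$. Since $D$ is homogeneous of degree $k-1$ with non-negative coefficients, $\rho_\beta\ge1/\Gamma$. Now compare $P_{(\beta)}$ with the lazy version of $P_{\rm B}$ having $\varepsilon=1/\Gamma$. ∎

The move probabilities can be written as
$$
\alpha_{i,(\beta)}=\frac{\omega_i}{\omega_1+\dots+\omega_k+d},\qquad d=\frac{D(p+\kappa)-D(p)}{\prod_jc_jp_j}\ge0 .
$$
For $k=2$ this gives $d=\kappa(c_1+c_2)/(c_1p_1c_2p_2)$, which is the flipped portkey term of Vats et al. (2022).

For Algorithm 2, the identity ${\rm E}_p(\beta^N\mathbb 1\{W=i\})=\rho_\beta\,\alpha_i(p)$ holds for every $\beta$. Thus $N$ is independent of $W$, and the algorithm is interruptible in the sense of Fill (1998). The law of $N$ is also symmetric in the candidates. The proof of reversibility therefore applies equally to a fixed cap on the number of flips.

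## 6 Examples

### 6.1 Three candidates

For $k=3$, let $(n_1,n_2,n_3)$ be a uniform unit vector in $\mathbb R^3$. It plays the role of the normal to the column space of $V$, and the initial speeds are $1-n_j^2$. After the first elimination, both survivors advance at speed one.

Theorem 1 holds for arbitrary densities, so it also gives the winning probabilities for almost every fixed set of thresholds. If $b_1,b_2,b_3$ are the sides of a triangle, candidate $i$ wins with probability proportional to the angle opposite $b_i$. Otherwise the candidate with the largest threshold wins. The biased algorithm of Section 2 always selects the largest threshold, and the random speeds supply exactly the correction that it needs.

### 6.2 MCMC on constrained spaces

Let the prior for $\theta$ be a density $f(\theta\mid\zeta)$ truncated to a set $\mathcal A$, and let $\zeta$ have hyperprior $\pi_0$. In the correlation model of Liechty et al. (2004), used by Vats et al. (2022), $\mathcal A$ is the set of positive-definite correlation matrices. The full conditional of $\zeta$ is
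$$
\pi(\zeta\mid\theta)\propto\frac{\pi_0(\zeta)f(\theta\mid\zeta)}{p(\zeta)},\qquad p(\zeta)=\int_{\mathcal A}f(\theta'\mid\zeta)\,d\theta' .
$$
A $p(\zeta)$-coin is obtained by drawing from $f(\cdot\mid\zeta)$ and testing the constraint.

If $\zeta$ takes the values $\zeta_1,\dots,\zeta_k$, then Algorithm 2 with $c_j=1/\{\pi_0(\zeta_j)f(\theta\mid\zeta_j)\}$ is an exact Gibbs update. It uses exactly $k-1$ draws that satisfy the constraint, as many as $k-1$ steps of the flipped two-coin algorithm. For continuous $\zeta$, Algorithm 3 applies with the same coins.

Table 1 compares Algorithm 2 with the Bernoulli race on the products $\prod_{j\ne i}c_jp_j$, where each product is abandoned at its first tail. When every $p_j$ equals $p$, the mean numbers of flips are $(k-1)/p$ and $(p^{-(k-1)}-1)/(1-p)$ respectively, for any $c$.

*Table 1: Exact mean number of flips when every $p_j=1/4$.*

| $k$ | 2 | 3 | 5 | 10 |
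|---|---|---|---|---|
| Bernoulli race on products | 4 | 20 | 340 | 349524 |
| Flipped $k$-coin algorithm | 4 | 8 | 16 | 36 |

### 6.3 Tempered targets

Tempering replaces $p_j$ in (1) by $p_j^\gamma$. More generally, consider weights $1/\{c_j\phi(p_j)\}$, where $\phi:(0,1)\to(0,\infty)$ and $\phi(p)\to0$ as $p\to0$. Factories and eliminating factories for these weights are defined as before.

**Theorem 6.** *Fix $k\ge2$. An eliminating factory exists for every $c\in(0,\infty)^k$ if and only if*
$$
\phi(p)=\sum_{n\ge1}\nu_n\{1-(1-p)^n\},\qquad \nu_n\ge0,\quad 0<\sum_{n\ge1}\nu_n<\infty . \tag{11}
$$
*Such a factory minimises ${\rm E}_p(N_j)$ among all factories for these weights, for every $j$ and $p$.*

*Proof.* Suppose that (11) holds. Rescaling $\phi$ does not change the selection probabilities, so take $\sum_n\nu_n=1$. To flip a $\phi(p)$-coin, draw $n$ with probability $\nu_n$ and flip the $p$-coin up to $n$ times, stopping at the first head. This is the power series factory of Mendo (2019). It shows one $p$-head when it returns a head, and none otherwise. Running Algorithm 2 with these coins gives an eliminating factory. The proof of (10) used only that $\alpha_i\to0$ as $p_j\to0$ for $j\ne i$, so optimality follows as in Theorem 3.

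Conversely, suppose that eliminating factories exist. Fix $p_2,\dots,p_k$ and $c_1=1$, and define $b$ by $1/b=\sum_{j\ge2}1/\{c_j\phi(p_j)\}$. Every $b>0$ arises from some choice of $c$. Candidate 1 shows no head when it wins. By (2) with $p_1=1-y$,
$$
\frac{b}{b+\phi(1-y)}=\sum_{n\ge0}g_{b,n}\,y^n,\qquad g_{b,n}\ge0,\quad 0<y<1 .
$$
Letting $y\to1$ shows that $\sum_ng_{b,n}=1$. Hence
$$
\frac{b\,\phi(1-y)}{b+\phi(1-y)}=\sum_{n\ge1}b\,g_{b,n}(1-y^n).
$$
Taking $y=1/2$ gives $\sum_{n\ge1}b\,g_{b,n}\le2\phi(1/2)$. We may therefore let $b\to\infty$ along a sequence for which each $b\,g_{b,n}$, $n\ge1$, converges to some $\nu_n\ge0$, and their sum converges to some $\bar\nu<\infty$. By dominated convergence,
$$
\phi(1-y)=\bar\nu-\sum_{n\ge1}\nu_ny^n .
$$
Letting $y\to1$ gives $\bar\nu=\sum_n\nu_n$, which proves (11). ∎

By the binomial series, $\phi(p)=p^\gamma$ satisfies (11) for $0<\gamma\le1$. For $\gamma>1$ it does not, since every function of the form (11) is concave. Every flattened version of the target can thus be sampled with exactly $k-1$ heads, and the flipped case $\gamma=1$ is the largest power with this property.

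## 7 Discussion

The flipped two-coin algorithm is the first member of a family of exactly optimal factories. Each member sees one head from every loser and none from the winner, and each admits a portkey. From three candidates onwards, optimality cannot be achieved with finitely many states, but it can be achieved by scheduling the coins with leverage scores.

Our optimality statements concern factories that are valid for all $p\in(0,1)^k$. If a positive lower bound on the $p_j$ is known, division factories (Nacu and Peres, 2005) give coins proportional to $1/p_j$. The ordinary Bernoulli race can then be used, and Theorem 3 does not apply. We have also taken Barker's selection rule and the number of candidates as given. Whether a large $k$ is worth its cost depends on the target and the proposal, and we have not studied this numerically.

The law (1) is that of the edge omitted by a random spanning tree of a $k$-cycle with edge weights $c_jp_j$. In the same way, the Bernoulli race samples a spanning tree of $k$ parallel edges. In both algorithms, the coins that show a head are exactly the edges of the tree. It would be interesting to know which other graphs admit such an algorithm.
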